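# FISTA with a Momentum-Independent Step Size for Nonconvex Image Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear diffractive imaging leads to cost functions with a smooth nonconvex data term and a nonsmooth convex regularizer. Ma, Mansour, Liu, Boufounos, and Kamilov proved that the fast iterative shrinkage/thresholding algorithm (FISTA) reaches stationarity on such problems if its momentum is multiplied by a factor α < 1. Their step size vanishes as α → 1, so FISTA itself is excluded. We show that, for a four times continuously differentiable data term and any polytope constraint, one fixed step size works for all α ∈ [0,1]. The squared stationarity residuals are then summable from every starting point, with a bound independent of α. The same holds with anisotropic total variation (TV), and with isotropic TV on nondegenerate problems, provided that the initial gap is small or the momentum is clipped at a fixed length. A two-pixel example shows that this proviso cannot be dropped.

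## I. Introduction

Imaging a strongly scattering object requires a nonlinear forward model. Reconstruction then amounts to minimizing a nonconvex data-fidelity term plus a convex term that encodes permittivity bounds and, often, a TV prior. Every gradient costs a forward and an adjoint wave solve, which favors methods that need one gradient per iteration and no function values. FISTA [2] is such a method and is used for this problem [3], but its classical theory assumes convexity.

Ma et al. [1] obtained a guarantee by scaling the FISTA momentum by $\alpha\in[0,1)$. Let $L_2$ be a Lipschitz constant of the gradient and $\Delta$ the initial optimality gap. Their Proposition 3 states that, for a step size $\gamma\le(1-\alpha^2)/(2L_2)$, the gradient mapping $\mathcal G_\gamma$ tends to zero along the iterates $f_k$, and

$$\min_{k\le K}\|\mathcal G_\gamma(f_k)\|^2\le\frac{2(3+\gamma L_2)^2\Delta}{K\gamma(1-\gamma L_2)}.\tag{1}$$

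The right side is at least $36L_2\Delta/((1-\alpha^2)K)$. The guarantee therefore deteriorates as $\alpha\to1$, although the experiments in [1] improve in that limit.

### A. Contributions

- For polytope constraints, we prove an $O(1/K)$ bound whose step size and constant do not depend on the momentum. It holds from every starting point and covers unmodified FISTA.
- We extend the bound to polyhedral regularizers, and to general convex regularizers when the stationary points are nondegenerate. These extensions need a warm start or a momentum clip that acts finitely often.
- We give one TV-regularized problem on which, without such a condition, FISTA can fail at every sufficiently small step size.

### B. Related Work

The closest result for the same iteration is that of Wen, Chen, and Pong [4]. If the data term is $l$-weakly convex, their condition on the momentum coefficients reads $(1+\gamma l)\sup_k\beta_k^2<1$. For $l>0$, this excludes FISTA at every step size, as does the condition in [5]. Other guarantees concern modified methods, which use a descent test [6], a second proximal step [7], or curvature-dependent corrections [8]. We know of no published guarantee for unmodified FISTA on general smooth nonconvex costs over polytopes.

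Several ideas below are borrowed. The basic energy is the one used in [4]. Hessian-driven damping and its Lyapunov correction go back to [9], its presence in Nesterov's method was explained in [10], and nonconvex versions with non-vanishing friction appear in [11]. Our limiting motion is related to Moreau's inelastic contact dynamics [12]. We also use the Hardy–Littlewood maximal inequality [13], a discrete Gagliardo–Nirenberg inequality, identifiable manifolds [14], and topological shooting in the manner of Ważewski. The main new ingredient is Lemma 2, which controls the iterates as they change faces.

## II. Problem Formulation

We minimize

$$\mathcal F=\mathcal D+\mathcal R,\qquad \mathcal R=\tau T+\chi_{\mathcal C}.$$

Here $\tau\ge0$, the function $T:\mathbb R^N\to\mathbb R$ is convex, and $\chi_{\mathcal C}$ is the indicator of a compact convex set of diameter $\varrho>0$. We assume that $\mathcal D$ is $C^4$ near $\mathcal U=2\mathcal C-\mathcal C$, and put

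$$L_i=\max_{\mathcal U}\|\nabla^i\mathcal D\|,\qquad L=L_2+\varrho L_3+\varrho^2L_4 .$$

The scalar model of [1] has

$$\mathcal D(f)=\tfrac12\|y-\mathbf H\,\mathrm{diag}(f)\mathbf A^{-1}u^{\rm in}\|^2,\qquad \mathbf A=\mathbf I-\mathbf G\,\mathrm{diag}(f).$$

This function is rational, as is its 3D vectorial counterpart. Our smoothness assumption thus follows from non-singularity of $\mathbf A$ on $\mathcal U$, which is the type of hypothesis made in [1].

We write $\mathcal F^*=\min\mathcal F$, $\partial\mathcal F=\nabla\mathcal D+\partial\mathcal R$, and

$$\mathcal G_\gamma(f)=\big(f-\mathrm{prox}_{\gamma\mathcal R}(f-\gamma\nabla\mathcal D(f))\big)/\gamma .$$

Nonexpansiveness of the proximal map gives $\|\mathcal G_\gamma(f)\|\le\mathrm{dist}(0,\partial\mathcal F(f))$.

## III. Proposed Method

### A. FISTA with General Momentum

Given $f_{-1}=f_0\in\mathcal C$ and any coefficients $\beta_k\in[0,1]$, let

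$$s_k=f_{k-1}+\beta_k(f_{k-1}-f_{k-2}),\qquad f_k=\mathrm{prox}_{\gamma\mathcal R}(s_k-\gamma\nabla\mathcal D(s_k)).\tag{2}$$

All these points lie in $\mathcal U$. Relaxed FISTA is the choice $\beta_{k+1}=\alpha(t_k-1)/t_{k+1}$, where $t_0=1$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. FISTA is the case $\alpha=1$.

With $\Delta=\mathcal F(f_0)-\mathcal F^*$, our target is

$$\sum_{k\ge1}\mathrm{dist}(0,\partial\mathcal F(f_k))^2\le\frac{9\Delta}{\gamma}.\tag{3}$$

It implies both $\mathcal G_\gamma(f_k)\to0$ and $\min_{k\le K}\|\mathcal G_\gamma(f_k)\|^2\le9\Delta/(\gamma K)$.

### B. Theoretical Analysis

We begin with constraints alone. A smooth penalty, such as smoothed TV, may be included in $\mathcal D$.

**Proposition 1.** Let $\mathcal C$ be a polytope and $\tau=0$. There is $c>0$, depending only on $\mathcal C$, such that (3) holds for every $f_0\in\mathcal C$ and every sequence $\beta_k\in[0,1]$ whenever

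$$\gamma\,(L+\Delta/c)\le c .$$

For $\mathcal C=[0,1]^N$, one can take $c$ independent of $N$.

*Proof.* Given in Appendix B.

To treat regularizers, call a pair $\gamma_*,\Delta_*>0$ *admissible* if (3) holds for all $\gamma\le\gamma_*$, $f_0\in\mathcal C$, and $\beta_k\in[0,1]$ under either of these conditions:

- **(a)** $\Delta\le\Delta_*$;
- **(b)** $\|s_k-f_{k-1}\|^2\le4\gamma\Delta_*$ for all $k$.

Condition (a) concerns the unmodified algorithm. Condition (b) can be enforced from any start by reducing $\beta_k$ whenever the momentum is too long, at no extra gradient cost. The proofs show that $f_k-f_{k-1}\to0$, so this clip acts finitely often, after which the FISTA recursion runs unaltered.

**Proposition 2.** Let $\mathcal C$ be a polytope and $T$ a maximum of finitely many affine functions, for example anisotropic TV. There is $c>0$, depending only on $T$ and $\mathcal C$, such that

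$$\gamma_*=c/\Lambda,\qquad \Delta_*=c\min\{\Lambda,\tau^2/\Lambda\}$$

is admissible for all $\tau>0$ and all positive $\Lambda\ge L$.

*Proof.* Given in Appendix B.

Neither result assumes anything about the stationary set. For non-polyhedral terms, such as the isotropic TV of [1], we need one further hypothesis. A stationary point $\bar f$ is *nondegenerate* if it lies on a $C^2$ manifold $\mathcal M$ such that:

1. $\mathcal F|_{\mathcal M}$ is $C^2$, with non-singular Hessian at $\bar f$;
2. $f\in\mathcal M$ whenever $p\in\partial\mathcal F(f)$ and $(f,p)$ is close enough to $(\bar f,0)$.

Saddle points are allowed.

**Proposition 3.** Let $T$ and $\mathcal C$ be as in Section II. If every stationary point is nondegenerate, there is an admissible pair for which, under (a) or (b), the sequence $f_k$ also converges to a stationary point.

*Proof.* Given in Appendix C.

The hypothesis is generic for the cost in [1] when $\mathcal C$ is semi-algebraic. Indeed, [14, Corollary 4.8] states the following for lower semicontinuous semi-algebraic $\mathcal F$ and almost every $w$. Each stationary point of $\mathcal F-\langle w,\cdot\rangle$ has an analytic manifold with property 2, on which the function is analytic. Moreover, the local inverse of the subdifferential is an analytic map into that manifold. Differentiating the stationarity equation along this map shows that the Hessian is onto the tangent space, which gives property 1.

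## IV. A Failure Example

Conditions (a) and (b) cannot simply be omitted from Propositions 2 and 3.

**Proposition 4.** Let $N=2$, $\mathcal C=[-2,2]\times\{0\}$, $\tau=1$, and let $T(f)=|f^{(1)}-f^{(2)}|$ be the TV of a two-pixel image. There are $\lambda,\gamma_0>0$ and one $C^\infty$ function $\mathcal D$, with all stationary points of $\mathcal F$ nondegenerate, for which the following holds. Whenever $\gamma\le\gamma_0$ and $1-\lambda\gamma/2\le\alpha\le1$, relaxed FISTA has a starting point with

$$\limsup_k\|\mathcal G_\gamma(f_k)\|\ge\lambda/2 .$$

*Proof.* Given in Appendix D.

The scaling $\gamma=O(1-\alpha)$ of [1] is thus unnecessary for polytope constraints. For a guarantee from all starting points with a TV term, it is necessary even on a single problem. The data term in this example is synthetic and is not claimed to come from a scattering geometry.

## V. Conclusion

The factor $1-\alpha^2$ in the step size of [1] can be removed on polytope-constrained problems, so FISTA itself satisfies an $O(1/K)$ stationarity bound. With TV, this remains true under conditions that cannot be omitted in general.

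These results do not subsume (1), which needs only a Lipschitz gradient. Our constants are also not explicit, so the step size of [1] may be larger when $\alpha$ is far from one. Isotropic TV with degenerate stationary points is not covered.

## VI. Appendix

### A. Preliminaries

Write $\delta x_k=x_k-x_{k-1}$ for any sequence. Put $s_0=f_0$, $d_0=0$, and

$$g_k=\nabla\mathcal D(s_k),\quad v_k=\delta f_k,\quad a_k=f_k-s_k,\quad b_k=\delta v_k,$$

$$d_k^2=\|a_k\|^2+(1-\beta_k^2)\|v_{k-1}\|^2 .$$

Then $\|b_k-a_k\|=(1-\beta_k)\|v_{k-1}\|\le d_k$ and $\|b_k\|\le2d_k$. For $k\ge1$, optimality in (2) gives

$$\xi_k:=-g_k-a_k/\gamma\in\partial\mathcal R(f_k),\qquad p_k:=\nabla\mathcal D(f_k)+\xi_k\in\partial\mathcal F(f_k),$$

with $\|\gamma p_k+a_k\|\le\gamma L_2d_k$.

Let $E_k=\mathcal F(f_k)-\mathcal F^*+\|v_k\|^2/(2\gamma)$ and $\bar E_K=\max_{0\le k\le K}E_k$. Since $2\langle a_k,v_k\rangle=\delta\|v_k\|^2+d_k^2$,

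$$\delta E_k+\frac{d_k^2}{2\gamma}=\big[\delta\mathcal D(f_k)-\langle g_k,v_k\rangle\big]-\big[\langle\xi_k,v_k\rangle-\delta\mathcal R(f_k)\big].\tag{4}$$

The second bracket is nonnegative. We also use the standard descent estimate

$$\tfrac\mu2\|\mathcal G_\mu(f)\|^2\le\mathcal F(f)-\mathcal F^*\qquad(\mu L_2\le1).\tag{5}$$

Next, $v_0=0$ and summation by parts give

$$\sum_{k=1}^K\|v_k\|^4=\sum_{k=1}^K\big\langle\delta(\|v_k\|^2v_k),f_K-f_{k-1}\big\rangle\le\tfrac32\varrho\sum_{k=1}^K(\|v_k\|^2+\|v_{k-1}\|^2)\|b_k\|.$$

By Cauchy–Schwarz,

$$\sum_{k=1}^K\|v_k\|^4\le36\varrho^2\sum_{k=1}^Kd_k^2.\tag{6}$$

**Lemma 1.** Let $\gamma L_2\le1/20$. Suppose that

$$E_K+\frac1{4\gamma}\sum_{k=1}^Kd_k^2\le\Delta+\tfrac12\bar E_K\tag{7}$$

whenever the inequality in (b) holds for all $k\le K$. Then (a) or (b) implies (3) and $v_k\to0$.

*Proof.* Applying (7) at all horizons up to $K$ gives $\bar E_K\le2\Delta$ and $\sum_{k\le K}d_k^2\le8\gamma\Delta$. Under (a), it follows that $\|s_{K+1}-f_K\|^2\le\|v_K\|^2\le4\gamma\Delta_*$, so (b) holds by induction. Now $\|p_k\|\le1.05\,d_k/\gamma$ gives (3), and (6) gives $v_k\to0$. ∎

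### B. Proof for Propositions 1 and 2

Set $\bar\tau=\tau$ if $\tau>0$, and $\bar\tau=\infty$ if $\tau=0$. In the latter case take $T=0$.

The proof corrects the energy using a proximal step much longer than $\gamma$. For $\mu=m^2\gamma$, define

$$\tilde f_k=\mathrm{prox}_{\mu\mathcal R}(f_k-\mu g_k),\qquad q_k=(f_k-\tilde f_k)/\mu,\qquad\zeta_k=q_k-g_k\in\partial\mathcal R(\tilde f_k).$$

Monotonicity of $\partial\mathcal R$ and nonexpansiveness of $I-\mathrm{prox}_{\mu\mathcal R}$ give

$$\langle a_k,q_k\rangle\le-\gamma\|q_k\|^2,\qquad\|\delta\zeta_k\|\le\|v_k\|/\mu+\|\delta g_k\|.\tag{8}$$

In particular, $\|q_k\|\le d_k/\gamma$. The error that we must control is

$$\Theta_k=|\langle\delta\zeta_k,v_{k-1}\rangle|+|\langle\delta g_k,w_k\rangle|,\qquad w_k=\tfrac12(a_k+a_{k-1})-\tfrac13b_k.$$

#### 1) A local estimate

In the following lemma, the $g_j$ are arbitrary vectors and need not be gradients.

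**Lemma 2.** Given polyhedral $T$, a polytope $\mathcal C$, and $\epsilon>0$, there is $\eta\in(0,1)$ with the following property. Let $\tau\ge0$, $\gamma>0$, $m\ge1/\eta$, and $\mu=m^2\gamma$. Let $f_j\in\mathcal C$ and $\beta_j\in[0,1]$ satisfy

$$f_j=\mathrm{prox}_{\gamma\mathcal R}(f_{j-1}+\beta_jv_{j-1}-\gamma g_j)\qquad(|j|\le m/\eta).$$

Put $e_j=d_j+\mu\|\delta^2g_j\|/\eta$. If $\omega\ge0$ satisfies

$$\sum_{|j|\le n}e_j^{3/2}\le(2n+1)\,\omega^{3/2}\qquad(n=0,1,\dots,\lfloor m/\eta\rfloor),\tag{9}$$

$$\nu:=\|v_0\|+\mu\|\delta g_0\|\le\frac\eta m\min\{1,\mu\bar\tau\}+6\omega,\tag{10}$$

then $\Theta_0\le\epsilon\omega^2/\gamma$.

*Proof.* It suffices to treat $\omega>0$. Suppose there are counterexamples with $\eta\to0$. All limits below are taken along them, and we pass to subsequences freely. "Bounded times" means $|j|\le Mm$ for each fixed $M$. Put

$$r=m^2\omega,\qquad\kappa=\omega/\gamma=r/\mu .$$

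By (9), $\sum_{|j|\le n}e_j\le(2n+1)\omega$.

*Step 1: localization.* By (8), $\epsilon m^2\omega^2<\mu\Theta_0\le\nu(\nu+O(\omega))$, so $m\omega=O(\nu)$. Then (10) yields

$$m\|v_0\|\to0,\qquad r\to0,\qquad\kappa/\bar\tau\to0.$$

Since $\|f_j-f_0\|\le Mm\|v_0\|+O_M(r)$ for $|j|\le Mm$, the $f_j$ converge to one point $\bar f\in\mathcal C$, uniformly on bounded times.

We will use the following dichotomy twice. Let real numbers $\sigma_j$ satisfy $\sum_{|j|\le Mm}|\delta^2\sigma_j|=O_M(1/m)$. Assume that each range $Mm\le\pm j\le2Mm$ eventually contains an index with $\sigma_j\ge-A$, where $A$ is independent of $M$. Then, along a subsequence, one of the following holds:

- $\sigma_j\to\infty$ uniformly on bounded times;
- $\sigma_0$ and $m\,\delta\sigma_0$ are bounded.

Indeed, $\sigma_j=\sigma_0+j\,\delta\sigma_0+O_M(1)$ for $|j|\le2Mm$. Choosing $j$ with sign opposite to that of $\delta\sigma_0$ gives

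$$Mm|\delta\sigma_0|\le\sigma_0+A+O_M(1).$$

If $\sigma_0$ is bounded above, this gives the second alternative. If $\sigma_0\to\infty$, it gives $\sigma_j\ge\sigma_0/2-O_M(1)$ for $|j|\le Mm/2$.

Suppose in addition that the second differences sum to $o(1/m)$. Then $O_M(1)$ becomes $o(1)$. In the second alternative, letting $M\to\infty$ shows that $m\,\delta\sigma_0\to0$, so $\sigma_j$ tends to a constant uniformly on bounded times.

*Step 2: reduction to a constant force on one cell.* Let $\mathcal V\subset\mathcal C$ consist of the projections of the vertices of the epigraph of $T+\chi_{\mathcal C}$. Every $f\in\mathcal C$ is a convex combination $\sum_{x\in\mathcal V}\pi_xx$ with $T(f)=\sum\pi_xT(x)$. For $x\in\mathcal V$, put

$$\ell_x(\xi)=\mathcal R(x)-\mathcal R(\bar f)-\langle\xi,x-\bar f\rangle .$$

By polyhedrality, $\partial\mathcal R(f)\subset\partial\mathcal R(\bar f)$ for all $f$ in a neighborhood of $\bar f$ that does not depend on $\tau$. For such $f$ and $\xi\in\partial\mathcal R(f)$,

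$$\ell_x(\xi)\ge0\quad(x\in\mathcal V),\qquad\sum\pi_x\ell_x(\xi)=0.\tag{11}$$

Apply the dichotomy to $\sigma_j=\ell_x(-g_j)/\kappa$. It applies because (11), used at $(f_j,\xi_j)$, gives $\sigma_j\ge-\varrho e_j/\omega$, and each of the two ranges eventually contains an index with $e_j\le5\omega$. The second differences sum to $O_M(\eta/m)=o(1/m)$.

Let $\mathcal V_0$ be the set of $x$ in the second alternative, and let $Q=\mathrm{conv}\,\mathcal V_0$. Let $\Pi$ be the orthogonal projector onto $S=\mathrm{span}\{x-\bar f:x\in\mathcal V_0\}$.

The equations $\ell_x(\xi^*)=0$, $x\in\mathcal V_0$, have a common solution. If $\tau=0$, take $\xi^*=0$. Otherwise $\ell_x(-g_0)/\tau\to0$, so the vector $(T(x)-T(\bar f))_{x\in\mathcal V_0}$ lies in the range of the map $\xi\mapsto(\langle\xi,x-\bar f\rangle)_{x\in\mathcal V_0}$, since that range is closed.

Set $Y_j=-\Pi(g_j+\xi^*)/\kappa$. Then $\langle Y_j,x-\bar f\rangle=-\ell_x(-g_j)/\kappa$ for $x\in\mathcal V_0$. Hence

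$$Y_j\to Y\ \text{ uniformly on bounded times},\qquad m\,\delta Y_0\to0 .$$

Fix $M$. There are numbers $B\to\infty$ such that $|j|\le Mm$ and $\|\xi+g_j\|\le B\kappa$ imply $\ell_x(\xi)>0$ for all $x\notin\mathcal V_0$. If also $\xi\in\partial\mathcal R(f)$ with $f$ near $\bar f$, then (11) shows that $f\in Q$ and that $\xi-\xi^*$ belongs to the normal cone $\mathcal N_Q(f)$. Since $Q-Q\subset S$, we obtain

$$f\in Q,\qquad Y_j+(\xi+g_j)/\kappa\in\mathcal N_Q(f).\tag{12}$$

Call $j$ *regular* if $\|a_j\|\le B\omega$. Every fixed $j$ is eventually regular, and only $o(m)$ of the indices $|j|\le Mm$ are irregular. Applying (12) to $(f_j,\xi_j)$ and to $(\tilde f_j,\zeta_j)$ gives

$$f_j\in Q,\quad Y_j-a_j/\omega\in\mathcal N_Q(f_j)\qquad(j\text{ regular}),\tag{13}$$

$$\tilde f_j\in Q,\quad n_j:=Y_j+(f_j-\tilde f_j)/r\in\mathcal N_Q(\tilde f_j)\qquad(j=-1,0).\tag{14}$$

For (14) we used $\|f_j-\tilde f_j\|=O(r)$.

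In particular, $v_0,v_{-1},v_{-2}\in S$, and so $w_0\in S$. It follows that

$$\langle\delta g_0,w_0\rangle=-\kappa\langle\delta Y_0,w_0\rangle=o(\kappa\omega),\qquad\langle\delta\zeta_0,v_{-1}\rangle=\kappa\langle\delta n_0,v_{-1}\rangle .$$

Since $\kappa\omega=\omega^2/\gamma$, a contradiction will follow once we show

$$\langle m\,\delta n_0,\;mv_{-1}/r\rangle\to0.\tag{15}$$

*Step 3: the limiting motion.* Describe $Q$ by finitely many inequalities $\langle h_i,f\rangle\le\vartheta_i$. Apply the dichotomy to $\sigma_j^i=(\vartheta_i-\langle h_i,f_j\rangle)/r$, which is nonnegative at regular indices. Let $I$ be the set of $i$ in the second alternative, and let $\sigma_0^i\to\sigma^i$ for $i\in I$. Let $P$ be the orthogonal projector onto $\mathrm{span}\{h_i:i\in I\}$, and put

$$\mathcal K=\{X:\langle h_i,X\rangle\le\sigma^i,\ i\in I\},\qquad X_j=P(f_j-f_0)/r,\qquad V_j=m\,\delta X_j .$$

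The vector $V_0$ is bounded. As a step function of $t=j/m$, the sequence $m\,\delta V_j=Pb_j/\omega$ is locally bounded in $L^{3/2}$ by (9). Hence $X_j\to X(t)$ and $V_j\to X'(t)$ locally uniformly, and $Pb_j/\omega\rightharpoonup X''$. Here $X:\mathbb R\to\mathcal K$ has a locally absolutely continuous derivative, and $X(0)=0$.

Only constraints in $I$ can be active in (13). For $j/m$ near a given $t$, the active ones are among those active at $X(t)$. By Hölder's inequality, irregular indices do not affect weak limits. Therefore the weak limit $n(t)$ of $P(Y_j-a_j/\omega)$ belongs to $\mathcal N_{\mathcal K}(X(t))$ at each of its Lebesgue points.

On compact subsets of $\{X'\ne0\}$, the ratio $\|v_{j-1}\|/(m\omega)$ is bounded away from zero. Also,

$$\|b_j-a_j\|\le\min\{d_j,\;d_j^2/\|v_{j-1}\|\}\le d_j^{3/2}/\|v_{j-1}\|^{1/2}.$$

By (9), $(b_j-a_j)/\omega$ tends to zero in $L^1$ on such sets. With $\bar Y=PY$, we conclude that

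$$X''=\bar Y-n(t)\quad\text{a.e. on }\{X'\ne0\}.$$

*Step 4: the motion is a parabola.* Suppose $X'(t_0)\ne0$. Let $\mathcal T$ be the tangent cone of $\mathcal K$ at $X(t_0)$, and let $u=\mathrm{proj}_{\mathcal T}\bar Y$. Because $X$ is differentiable and stays in $\mathcal K$, we have $\pm X'(t_0)\in\mathcal T$ and $\langle n(t),X'(t)\rangle=0$. For $t$ near $t_0$, the vector $n(t)$ lies in the polar cone of $\mathcal T$.

Thus $Z(s)=X(t_0+s)-X(t_0)-sX'(t_0)$ satisfies $Z\in\mathcal T$ and $\langle n,Z'\rangle=0$ for small $|s|$. Integrating $\langle Z'',Z'\rangle$ gives

$$\tfrac12\|Z'\|^2=\langle\bar Y,Z\rangle\le\langle u,Z\rangle .$$

The function $\psi(s)=\langle u,Z(s)\rangle-s^2\|u\|^2/2$ has $\psi(0)=0$ and $\psi''=-\langle u,n\rangle\ge0$. By convexity,

$$\tfrac12\|Z'-su\|^2\le\psi-s\psi'\le0 .$$

So $X''=u$ near $t_0$.

Now assume $X'(0)\neq0$, and take $t_0=0$. On the component of $\{X'\ne0\}$ containing $0$, we have $X(t)=tX'(0)+t^2u/2$. The affine function $X'(0)+tu$ vanishes at most once, so this component contains a half-line. Therefore $\langle h_i,u\rangle\le0$ for $i\in I$, and $X(t)+u\in\mathcal K$ for all $t$.

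In particular $u\in\mathcal K\subset\mathcal T$, whence $u=\mathrm{proj}_{\mathcal K}\bar Y$. The curve $X(t)+u$ passes through $u$ at $t=0$, so

$$\langle h_i,X'(0)\rangle=0\quad\text{for every }i\in I\text{ active at }\mathrm{proj}_{\mathcal K}\bar Y.\tag{16}$$

This is also true, trivially, when $X'(0)=0$.

*Step 5: proof of (15).* For $j=-1,0$, only constraints in $I$ can be active at $\tilde f_j$, so $n_j=Pn_j$. By (14), every limit point $\tilde X$ of the bounded vectors $P(\tilde f_j-f_0)/r$ satisfies $\tilde X\in\mathcal K$ and $\bar Y-\tilde X\in\mathcal N_{\mathcal K}(\tilde X)$. Hence $\tilde X=\mathrm{proj}_{\mathcal K}\bar Y$. The constraints active at $\tilde f_j$ are eventually active at this point, so (16) gives $\langle n_j,X'(0)\rangle=0$.

Finally, $\langle\delta n_0,\delta\tilde f_0\rangle\ge0$ and (14) imply

$$\|\delta n_0\|\le\|P(\delta Y_0+v_0/r)\|=O(1/m).$$

The expression in (15) equals $\langle m\,\delta n_0,V_{-1}-X'(0)\rangle$, which tends to zero. ∎

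#### 2) The energy estimate

Implied constants in this part are absolute. Take $\epsilon\le1/20$, to be fixed below, and take $\eta$ from Lemma 2. For positive $\Lambda\ge L$, set

$$c=\epsilon^2\eta^3,\qquad\mu=\eta/\Lambda,\qquad\Delta_*=c\min\{\Lambda,\bar\tau^2/\Lambda\}.$$

If $\gamma\le c/\Lambda$, then

$$m=\sqrt{\mu/\gamma}\ge\frac1{\epsilon\eta},\qquad\sqrt{\gamma\Delta_*}\le\epsilon\,\frac\eta m\min\{1,\mu\bar\tau\}.\tag{17}$$

Assume that the inequality in (b) holds up to $K$. We prove (7).

Let $H_k=\nabla^2\mathcal D(f_k)$. The corrected trapezoid rule, which is exact for cubics, gives

$$\delta\mathcal D(f_k)=\tfrac12\langle\nabla\mathcal D(f_k)+\nabla\mathcal D(f_{k-1}),v_k\rangle-\tfrac1{12}\langle(\delta H_k)v_k,v_k\rangle+O(L_4\|v_k\|^4).$$

We substitute into it

$$\nabla\mathcal D(f_j)=g_j+H_ja_j+O(L_3d_j^2),$$

$$\langle(\delta H_k)v_k,v_k\rangle=\delta\langle H_kv_k,v_k\rangle-\langle H_{k-1}(v_k+v_{k-1}),b_k\rangle .$$

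Each of $H_kv_k$, $H_{k-1}v_k$, and $H_{k-1}v_{k-1}$ equals $\delta g_k+O(L_2(d_k+d_{k-1})+L_3\|v_k\|^2)$. The first bracket in (4) therefore equals

$$-\tfrac12\langle\delta g_k,v_{k-1}\rangle+\langle\delta g_k,w_k\rangle-\tfrac1{12}\delta\langle H_kv_k,v_k\rangle+O\big(\Lambda(d_k^2+d_{k-1}^2+\|v_k\|^4/\varrho^2)\big).$$

Since $g_k=q_k-\zeta_k$,

$$-\langle\delta g_k,v_{k-1}\rangle=\langle\delta\zeta_k,v_{k-1}\rangle-\delta\langle q_k,v_k\rangle+\langle q_k,b_k\rangle .$$

By (8), $\langle q_k,b_k\rangle\le-\gamma\|q_k\|^2+\|q_k\|d_k\le d_k^2/(4\gamma)$. Put $W_k=\frac12\langle q_k,v_k\rangle+\frac1{12}\langle H_kv_k,v_k\rangle$, so that $W_0=0$. Summing (4) and using (6), we get

$$E_K+\Big(\frac38-O(\epsilon)\Big)\frac1\gamma\sum_{k=1}^Kd_k^2\le\Delta+|W_K|+\sum_{k=1}^K\Theta_k.\tag{18}$$

For $k\le K$, the vectors $v_k,a_k,b_k$ are $O(\sqrt{\gamma\bar E_K})$. By (5), $\|q_K\|\le\sqrt{2E_K/\mu}+L_2\|a_K\|$. Hence

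$$|W_K|=O(\bar E_K/m)=O(\epsilon\bar E_K).$$

Moreover, $\mu\|\delta g_k\|\le\|v_k\|+\|a_k\|+\|a_{k-1}\|$, so (8) gives $\Theta_k=O(\bar E_K/m^2)$. The indices within $m/\eta+3$ of $0$ or $K$ thus contribute $O(\bar E_K/(\eta m))=O(\epsilon\bar E_K)$ to (18).

For the other indices we use Lemma 2. Define $e_j$ as there for $2\le j\le K$, and as zero otherwise. Put

$$\omega_k=\sup_{n\ge0}\Big(\frac1{2n+1}\sum_{|j|\le n}e_{k+j}^{3/2}\Big)^{2/3}.$$

Then (9) holds after shifting the index by $k$. So does (10), by (b), (17), and

$$\|v_k\|+\mu\|\delta g_k\|\le2\|s_k-f_{k-1}\|+3\|a_k\|+\|a_{k-1}\|\le4\sqrt{\gamma\Delta_*}+6\omega_k.$$

Consequently $\Theta_k\le\epsilon\omega_k^2/\gamma$.

The centered maximal operator is bounded on $\ell^{4/3}(\mathbb Z)$ [13], so $\sum\omega_k^2=O(\sum e_k^2)$. Taylor's formula gives

$$\|\delta^2g_j\|=O\big(L_2(d_j+d_{j-1}+d_{j-2})+L_3(\|v_j\|^2+\|v_{j-1}\|^2)\big).$$

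Together with (6) and $\mu/\eta=1/\Lambda$, this yields $\sum e_k^2=O(\sum_{k\le K}d_k^2)$. These indices therefore contribute $O(\epsilon/\gamma)\sum_{k\le K}d_k^2$ to (18).

For a sufficiently small absolute $\epsilon$, inequality (18) now implies (7). Lemma 1 proves Proposition 2. For Proposition 1, take $\Lambda=c/\gamma$. Then $\Lambda\ge L$ and $\Delta\le c\Lambda=\Delta_*$, so (a) holds.

It remains to treat $\mathcal C=[0,1]^N$, where we apply Lemma 2 to each coordinate with the set $[0,1]$. In the induction under (a), we have $\|v_j\|\le2\sqrt{\gamma\Delta_*}$ for $j<K$. Thus $\|v_k\|+\mu\|\delta g_k\|\le12\epsilon\eta/m$ for $k<K$, which gives (10) in every coordinate. The coordinatewise quantities satisfy $\Theta_k\le\sum_i\Theta_{k,i}$ and $\sum_ie_{k,i}^2\le e_k^2$. The rest of the proof is unchanged, with $\eta$ now absolute. ∎

### C. Proof for Proposition 3

Here constants may depend on $\mathcal F$. Near a stationary point $\bar f$, parametrize $\mathcal M$ as a graph $\phi(u)$ over its tangent space. Let $P$ be the projector onto that space, and let $H$ be the Hessian of $\mathcal F\circ\phi$ at $0$, extended by zero on the normal space.

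If $p\in\partial\mathcal F(f)$ and $(f,p)\to(\bar f,0)$, then $f=\phi(u)$, where $u$ is a critical point of $\mathcal F\circ\phi-\langle p,\phi\rangle$. This function has gradient $-Pp$ at $0$ and Hessian $H+o(1)$ nearby. Hence

$$\|f-\bar f\|=O(\|p\|),\qquad H(f-\bar f)=Pp+o(\|p\|),\tag{19}$$

and, for $f'\in\mathcal M$ also tending to $\bar f$,

$$\mathcal F(f')-\mathcal F(f)-\langle p,f'-f\rangle=\tfrac12\langle H(f'-f),f'-f\rangle+o(\|f'-f\|^2).\tag{20}$$

By (19), stationary points are isolated. By compactness, there are finitely many.

Choose $\epsilon,\theta_0>0$ so that, at each of them,

$$\|(H-\epsilon I)(f-\bar f)-Pp\|\le\|p\|/40\quad\text{whenever }\|f-\bar f\|,\|p\|\le\theta_0 .$$

Multiply each field $(H-\epsilon I)(f-\bar f)$ by a Lipschitz cutoff with values in $[0,1]$ that equals one near $\bar f$, and let $\Psi$ be the sum. Take the supports disjoint, of radius at most $\theta_0$, and so small that $\|\Psi\|\le\theta_0/40$.

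For every $p\in\partial\mathcal F(f)$, the vector $\Psi(f)$ is then within $\|p\|/40$ of $tPp$ for some $t\in[0,1]$. (Take $t=0$ if $\|p\|>\theta_0$ or $f$ is outside the supports.) Therefore

$$\langle\Psi(f),p\rangle\ge\|\Psi(f)\|^2-\tfrac1{10}\|p\|^2,\qquad\|\Psi(f)\|\le2\|p\|.\tag{21}$$

Let $\gamma L_2\le1/20$ and $W_k=\frac12\langle\Psi(f_k),v_k\rangle$. Both $\gamma\|p_k\|$ and $\|b_k+\gamma p_k\|$ are at most $1.05\,d_k$, so (21) gives

$$\langle\Psi(f_k),b_k\rangle\le\big(\tfrac1{10}+\tfrac14\big)(1.05)^2d_k^2/\gamma\le\tfrac25d_k^2/\gamma .$$

The right side of (4) is $\delta\mathcal F(f_k)-\langle p_k,v_k\rangle+O(d_k\|v_k\|)$. Young's inequality now yields

$$\delta(E_k+W_k)\le-\frac{3d_k^2}{10\gamma}+\Gamma_k+O(d_k^2),$$

where

$$\Gamma_k=\delta\mathcal F(f_k)-\langle p_k,v_k\rangle+\tfrac12\langle\delta\Psi(f_k),v_k\rangle+\tfrac\epsilon4\|v_k\|^2 .$$

Convexity of $\mathcal R$ gives $\Gamma_k\le O(\|v_k\|^2)$ in all cases. By (20) and compactness, there is $\theta>0$ such that $\Gamma_k\le0$ whenever $k\ge2$ and $\|p_k\|,\|p_{k-1}\|,\|v_k\|\le\theta$.

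Assume the inequality in (b) up to $K$, with $\gamma$ and $\Delta_*$ small. If $k\ge2$ and $d_k+d_{k-1}\le\gamma\theta/2$, these three bounds hold. In all other cases,

$$\|v_k\|^2\le2d_k^2+32\Delta_*(d_k+d_{k-1})^2/(\gamma\theta^2).$$

Summing, we obtain $E_K+\frac1{4\gamma}\sum_{k\le K}d_k^2\le\Delta+|W_K|$ once $\gamma_*$ and $\Delta_*$ are small enough.

To bound $W_K$, fix $\mu>0$ with $\mu L_2\le1$, and let $f^+=f_K-\mu\mathcal G_\mu(f_K)$. The set $\partial\mathcal F(f^+)$ contains a vector of norm at most $2\|\mathcal G_\mu(f_K)\|$. By (21), (5), and the Lipschitz property of $\Psi$, we get $\|\Psi(f_K)\|=O(\sqrt{E_K})$. Thus $|W_K|=O(\sqrt\gamma\,E_K)$, which proves (7) for small $\gamma_*$.

Lemma 1 gives (3) and $v_k\to0$. The cluster set of $f_k$ is therefore connected and consists of stationary points, so it is a single point. ∎

### D. Proof for Proposition 4

The problem is one-dimensional, with variable $x\in[-2,2]$ and penalty $|x|$. Take a smooth, odd, nondecreasing $\varphi$ equal to $1$ on $[1,\infty)$, and let

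$$\mathcal D'(x)=-\lambda x-(1-\lambda)\varphi(x/\lambda^2).$$

After adding a constant, $\mathcal F(x)=-\frac\lambda2(1-|x|)^2$ for $\lambda^2\le|x|\le2$, and $\mathcal F(x)=-\lambda/2+O(\lambda^2)$ for $|x|\le2\lambda^2$. The stationary points are $0,\pm1,\pm2$, and all are nondegenerate.

We take $\lambda$ small, and then $\gamma$ small in terms of $\lambda$. Write $x_k$ for the iterates, $u_k=s_k-\gamma\mathcal D'(s_k)$, and, in this appendix, $E_k=\mathcal F(x_k)+v_k^2/(2\gamma)$. There is $k_*$ with $1-\beta_k\le\lambda\gamma$ for $k\ge k_*$. Near $\pm1$, the offset $z_k=x_k\mp1$ obeys

$$v_k=\gamma\lambda z_{k-1}+(1+\gamma\lambda)\beta_kv_{k-1}.\tag{22}$$

*Step 1: one pass.* A *launch* is an index $k_0\ge k_*$ with $0<x_{k_0}+1\le\gamma$ and $0\le v_{k_0}\le\gamma^2$. Its *pass* consists of the following indices, for as long as $v_k>0$ and $x_k<1$. Mirror launches and passes are defined by $x\mapsto-x$.

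On a pass, $|s_k|<1$ and $|a_k|\le2\gamma$. The sign of $a_k$ is opposite to that of $x_k$ when $x_k\ne0$. Also $\sum v_k\le2$, and $v_k^2-v_{k-1}^2\le2\gamma(v_k+v_{k-1})$ gives $v_k=O(\sqrt\gamma)$. Since $\sum(1-\beta_k)v_{k-1}=O(\gamma)$, the sum of $|a_k|$ over a stretch on one side of zero equals the absolute change in $v_k$, up to $O(\gamma)$.

The first bracket in (4) is

$$\tfrac12\big(\mathcal D'(x_{k-1})-\mathcal D'(x_k)\big)v_k+O_\lambda(v_k^3+|a_k|v_k),$$

and these errors sum to $O_\lambda(\gamma)$. The second bracket is nonzero only at the first index $n$ with $x_n\ge0$. There it is at most $2v_n$, and it equals $(1+u_n/\gamma)v_n$ if $x_n=0$.

Summing (4) gives $E_k=O(\sqrt\gamma)$ throughout the pass. Put $\bar v=\sqrt{\lambda\gamma}$. Then $v_k\le2\bar v$ on the whole pass, and $v_k=\bar v(1+O(\lambda))$ when $|x_k|\le2\lambda^2$. By this energy bound and (22), the pass reaches a small neighborhood of $1$. It has three possible outcomes:

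- it *returns*, ending with $v_k\le0$ and $x_k<1$;
- it *escapes*, ending with $x_k\ge1$;
- it *stalls*, never ending, with $x_k\to1$.

Suppose $x_n=0$, and sum (4) up to any index of the pass with $x_k\ge1/2$. The function $\mathcal D'$ drops by $2+O(\lambda)$ across $|x|\le2\lambda^2$, and by $O(\lambda)$ on the rest of the pass. So the first brackets total $\bar v(1+O(\lambda))$.

Next, $\sum d_k^2/\gamma=O(\lambda\bar v)$. Indeed, outside that layer $|a_k|\le\lambda\gamma$ and $\sum|a_k|=O(\bar v)$, while inside it $\sum|a_k|=O(\lambda\bar v)$. The terms $(1-\beta_k^2)v_{k-1}^2/\gamma$ also total $O(\lambda\bar v)$. Hence

$$E_k=\bar v\,\big(-u_n/\gamma+O(\lambda)\big).$$

At the last index of a returning pass, $v_k=O(\gamma)$, so $E_k\le O(\gamma)$. At the last index of an escaping pass, $1-x_k=O(\sqrt\gamma)$, so $E_k\ge-O(\gamma)$. In a stall, $E_k\to0$. For small $\lambda$, it follows that $u_n=-\gamma$ forces escape and $u_n=\gamma$ forces return.

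Both of these outcomes persist under small perturbations. By (22), one step after the pass ends, $z_k$ and $v_k$ are both strictly negative for a return and both strictly positive for an escape.

*Step 2: shooting.* Consider a half-open interval $J$ of starting points, with excluded endpoint $x^\circ$, and an index $k_1$ such that:

- the orbit of $x^\circ$ stays in $[-1,-1+\gamma]$ from $k_1$ on;
- each orbit from $J$ stays in that interval from $k_1$ until it launches.

By (22), a short interval with $x^\circ=-1$ and $k_1=k_*$ has these properties.

Choose a point of $J$, and an index $n$ on its pass with $x_n>0$. The function $x_0\mapsto\max_{k_1<k\le n}u_k$ is continuous. It exceeds $\gamma$ at the chosen point and is below $-\gamma$ at $x^\circ$. So it maps some compact interval $J'\subset J$ onto $[-\gamma,\gamma]$, taking the extreme values at the endpoints.

Passes are strictly increasing, so on $J'$ we have $x_n=0$, and the maximum equals $u_n$. By Step 1, one endpoint of $J'$ returns and the other escapes. The maximal returning interval containing the first endpoint must therefore end at a stalling point.

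The orbit of that point lies in $(1-\gamma/2,1)$ from some index $k_1'>n$ on. All sufficiently close returning orbits are still on their pass at $k_1'$, and lie above $1-\gamma/2$. By (22), they return with $-\lambda\gamma^2\le v_k\le0$ and $1-\gamma\le x_k<1$, which is a mirror launch. We have thus found a subinterval of $J'$ with the mirror image of the two properties above.

Repeating the construction gives nested compact intervals. Any point in their intersection makes infinitely many passes. Each pass contains an iterate with $1/4\le|x_k|\le1/2$, where $|\mathcal G_\gamma(x_k)|=\lambda(1-|x_k|)\ge\lambda/2$. ∎

## References

[1] Y. Ma, H. Mansour, D. Liu, P. T. Boufounos, and U. S. Kamilov, "Accelerated image reconstruction for nonlinear diffractive imaging," arXiv:1708.01663, 2017.

[2] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

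[3] E. Soubies, T.-A. Pham, and M. Unser, "Efficient inversion of multiple-scattering model for optical diffraction tomography," *Opt. Express*, vol. 25, 2017.

[4] B. Wen, X. Chen, and T. K. Pong, "Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems," *SIAM J. Optim.*, vol. 27, 2017.

[5] J. Liang, J. Fadili, and G. Peyré, "A multi-step inertial forward–backward splitting method for non-convex optimization," in *Proc. NIPS*, 2016.

[6] H. Li and Z. Lin, "Accelerated proximal gradient methods for nonconvex programming," in *Proc. NIPS*, 2015.

[7] S. Ghadimi and G. Lan, "Accelerated gradient methods for nonconvex nonlinear and stochastic programming," *Math. Program.*, vol. 156, 2016.

[8] J. Liang, R. D. C. Monteiro, and C.-K. Sim, "A FISTA-type accelerated gradient algorithm for solving smooth nonconvex composite optimization problems," arXiv:1905.07010, 2019.

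[9] F. Alvarez, H. Attouch, J. Bolte, and P. Redont, "A second-order gradient-like dissipative dynamical system with Hessian-driven damping," *J. Math. Pures Appl.*, vol. 81, 2002.

[10] B. Shi, S. S. Du, M. I. Jordan, and W. J. Su, "Understanding the acceleration phenomenon via high-resolution differential equations," *Math. Program.*, vol. 195, 2022.

[11] R. Maulen-Soto, J. Fadili, and P. Ochs, "Inertial methods with viscous and Hessian driven damping for non-convex optimization," arXiv:2407.12518, 2024.

[12] J. J. Moreau, "Standard inelastic shocks and the dynamics of unilateral constraints," in *Unilateral Problems in Structural Analysis*, Springer, 1985.

[13] G. H. Hardy and J. E. Littlewood, "A maximal theorem with function-theoretic applications," *Acta Math.*, vol. 54, 1930.

[14] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Generic minimizing behavior in semi-algebraic optimization," arXiv:1504.07694, 2015.
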